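# Economic Dispatch of a Micro Gas Turbine Under Ramping Demands: When Does the Time Step Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A micro gas turbine is scheduled in steps of seconds, while its demand forecast consists of a few samples joined by straight lines. Existing exact dispatch algorithms visit all $T$ time steps, although such a forecast takes only $O(\log T)$ bits per sample time. We ask whether this is necessary, and show that the answer depends on the uncertainty set. For known demand or $\mathcal L_\infty$ uncertainty, we give an exact algorithm whose number of arithmetic operations is bounded independently of $T$. For a turbine with $n$ states and tariffs with $q$ tiers, it runs in time $n^{O(\min\{q,\log n\})}$ times a polynomial in the input length. This exponent is optimal up to a constant factor under the Exponential Time Hypothesis. For mixed $\mathcal L_1/\mathcal L_\infty$ uncertainty, the problem is NP-hard for one fixed two-state turbine. It can be solved in time linear in $T$, and under the Strong Exponential Time Hypothesis no smaller power of $T$ suffices. Two small case studies illustrate the results.

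## 1. Introduction

A micro gas turbine (MGT) in combined heat and power operation is conveniently modeled as a finite-state machine. Rist et al. [2] solved its economic dispatch (ED) problem as a shortest-path problem on a graph with one layer per time step. Sharf, Romm, Palman, Zelazo and Cukurel [1] extended the method to uncertain demand. Their exact algorithms are linear in the number $T$ of steps for an $\mathcal L_\infty$ uncertainty set, and quadratic for a mixed $\mathcal L_1/\mathcal L_\infty$ set. In this paper, we determine how much of this dependence on $T$ is unavoidable.

### 1.1. Coarse Forecasts and Fine Schedules

The case study in [1] has $5760$ steps of 15 seconds, but its load data are hourly. The step length is set by the machine, and shortening it adds no information about the demand. One would therefore like a running time governed by the turbine and the number of samples.

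If the demand is held constant between samples, repeated squaring of a min-plus matrix achieves this. If the samples are interpolated linearly, every step has a different matrix, and squaring no longer applies. The best operating regime then changes within a ramp. A regime may be a duty cycle, and the route between two regimes has a drifting cost of its own.

### 1.2. Long Walks in Small Graphs

For constant costs, turnpike theorems show that long optimal walks are mostly periodic [3,4]. For costs affine in time, encoding costs as exponents and applying a theorem of Garoufalidis [5] shows that the optimal value is eventually a quadratic quasi-polynomial in $T$. This describes the limit $T\to\infty$, after all changes of regime. Condensed time-expanded networks [6] remove the dependence on the horizon from flow problems, but approximately. We know of no earlier exact algorithm for drifting costs that is polynomial in $\log T$.

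### 1.3. Parametric Paths and Arithmetic Hardness

When edge weights are affine in a parameter, a shortest path in an $n$-vertex graph changes at most $n^{O(\log n)}$ times, by a doubling argument of Gusfield [7]. Carstensen [8] showed that this is tight; see also [9,10], and [11] for time-dependent travel times. Restricted slopes give polynomial bounds [12]. These results concern a graph that is given explicitly, whereas the ED graph is exponentially larger than its description.

We use Gusfield's doubling, together with the counting argument of Morse and Hedlund [13] for periodic words. Our first lower bound adapts the recursive construction of [8,9]. The second uses the Chinese remainder encoding of Stockmeyer and Meyer [14]. It is close in spirit to the hardness results of Eisenbrand and Rothvoß for mixing sets and periodic tasks [15,16].

### 1.4. Contributions

We prove a turnpike theorem for time-varying costs, in which the exceptional times can be found by examining walks of about $n^2$ steps. We derive exact algorithms from it, and prove matching conditional lower bounds. For piecewise-affine forecasts, the dependence on the horizon is as follows, up to powers of $\log T$.

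| Uncertainty set | Exact algorithm of [1] | This paper | Lower bound |
|---|---|---|---|
| $\mathcal L_\infty$ | $T$ | $1$ (Theorem 2) | exponent in $n$ is optimal (Theorem 3) |
| Mixed | $T^2$ | $T$ (Theorem 4) | $T^{1-\varepsilon}$ is impossible (Theorem 5) |

Section 2 sets up the model. Section 3 contains the algorithms and lower bounds, and Section 4 works through two examples.

*Preliminaries.* Intervals of time consist of integers. A *factor* of a walk is a block of consecutive arcs. Arithmetic operations include comparison and rounding down. The Exponential Time Hypothesis (ETH) states that, for some $s>0$, 3-SAT on $N$ variables has no $O(2^{sN})$ algorithm. Its strong form (SETH) states that for every $\varepsilon>0$ there is a $\kappa$ for which $\kappa$-SAT has no $O(2^{(1-\varepsilon)N})$ algorithm [17].

## 2. Turbine Models, Forecasts, and Robust Costs

### 2.1. The Turbine

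A turbine is a directed multigraph with $n\ge2$ states and $m$ arcs. An arc $e$ lasts one step, costs $C_e$, and produces power $P_e$ and heat $H_e$. Longer transitions are subdivided, and $n$ includes the inserted states. A *schedule* is a walk $e_0\cdots e_{T-1}$ whose endpoints lie in prescribed sets of initial and final states.

### 2.2. Forecasts and Tariffs

The horizon is divided into $K$ intervals, called *epochs*, whose endpoints are written in binary. Within each epoch:

- The forecasts $P_0,H_0$, the confidence radii $\Delta P,\Delta H\ge0$, and the spike heights $S_P,S_H\ge 0$ are affine in $t$.
- The utility charges $\varphi(z)$ for $z$ units of power and $\psi(z)$ for $z$ units of heat. The functions $\varphi,\psi:\mathbb R\to\mathbb R$ are convex, nondecreasing and piecewise affine, each with at most $q$ pieces, called *tiers*.

All data are rational, and $|I|$ denotes their total bit length, including the turbine. The case study of [1] has $q=2$.

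### 2.3. Uncertainty Sets

The $\mathcal L_\infty$ set contains the demands that stay within the confidence radii of the forecast. The mixed set adds to these any vector $(S_P(t)\eta_t,S_H(t)\zeta_t)_t$ with $\sum_t(|\eta_t|+|\zeta_t|)\le1$. Put $\bar P=P_0+\Delta P$ and $\bar H=H_0+\Delta H$, and define

$$w_e(t)=C_e+\varphi(\bar P(t)-P_e)+\psi(\bar H(t)-H_e).$$

Let $\sigma_e(t)\ge0$ be the larger of the two increases in $w_e(t)$ caused by adding $S_P(t)$ to $\bar P(t)$ or $S_H(t)$ to $\bar H(t)$. As shown in [1, Section 3], the worst-case costs of a schedule over the two sets are, respectively,

$$\sum_t w_{e_t}(t)\qquad\text{and}\qquad \sum_t w_{e_t}(t)+\max_t\sigma_{e_t}(t). \tag{1}$$

Indeed, the cost is nondecreasing and convex in the demand. It is therefore largest at the top of the box and at a positive vertex of the $\ell^1$ ball.

Each epoch splits into at most $1+2(q-1)m$ *stages*, in which every arc stays in one tier of each tariff. In a stage, $w_e(t)=a_e+b_et$, and the slope $b_e$ depends only on the two tiers of $e$.

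## 3. Robust Economic Dispatch with Ramping Demands

### 3.1. A Turnpike Theorem for Time-Varying Costs

Fix an ordering of the arcs.

**Definition 1.** Among the cheapest $\ell$-step walks from $u$ to $v$ that start at time $t$, the lexicographically first is called *canonical*. The *table* $\Gamma_\ell(t)$ lists these walks, as sequences of arcs, for all pairs $(u,v)$ for which one exists. A *phase* of $\Gamma_\ell$ is a maximal interval of starting times on which the table is constant.

Every factor of a canonical walk is canonical for its own endpoints and starting time. Otherwise, replacing it would make the whole walk cheaper, or equally cheap and lexicographically earlier.

The next theorem makes no assumption on how the costs vary with time.

**Theorem 1.** *Let $L\ge n^2$, and suppose $\Gamma_L$ is constant on $[s,s']$, where $s+L\le s'\le T-L$. For every canonical walk $e_0\cdots e_{T-1}$ there is a period $1\le\pi\le L$ such that*

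$$e_t=e_{t+\pi}\qquad\text{for all } s+L\le t\le s'-\pi .$$

*Proof.* For $0\le j\le L$, let $F_j(t)=e_t\cdots e_{t+j-1}$, and let $p(j)$ be the number of distinct words $F_j(t)$ with $t\in[s,s']$. Taking prefixes shows that $p$ is nondecreasing, and $p(0)=1$. All the words $F_L(t)$ belong to the same table, so $p(L)\le n^2\le L$. Hence $p(j)=p(j+1)$ for some $j<L$. For this $j$ and all $t,t'\in[s,s']$,

$$F_j(t)=F_j(t')\ \Longrightarrow\ F_{j+1}(t)=F_{j+1}(t'). \tag{2}$$

Since $p(j)\le L$, two of the times $s,\dots,s+L$ have the same word $F_j$. Call them $t_1$ and $t_1+\pi$. Whenever $F_j(t)=F_j(t+\pi)$ and $s\le t\le s'-\pi$, implication (2) gives both $e_t=e_{t+\pi}$ and $F_j(t+1)=F_j(t+1+\pi)$. Induction from $t_1$ proves the claim. ∎

### 3.2. $\mathcal L_\infty$ Uncertainty

To use Theorem 1 we must find the phases. We treat one stage at a time, considering only walks contained in it. Let $L$ be the least power of two with $L\ge n^2$, and let $R_\ell$ be the number of phases of $\Gamma_\ell$.

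**Lemma 1.** *For $\ell=1,2,4,\dots,L$,*

$$R_\ell\le\min\Big\{\,n^2(\ell+1)^{2q-2},\ \ (1+m^2)(2+2n^4)^{\log_2\ell}\Big\}.$$

*The phases and their tables can be computed with $m^{O(1)}n^{O(\min\{q,\log n\})}$ operations.*

*Proof.* The cost of a fixed walk is affine in its starting time. Its slope is determined by the number of its arcs in each tier of each tariff. Thus $\ell$-step walks have at most $(\ell+1)^{2q-2}$ different slopes.

Suppose an entry of the table changes from $U$ at time $t$ to $V\ne U$ at time $t+1$. The difference $g=\operatorname{cost}_U-\operatorname{cost}_V$ satisfies $g(t)\le0\le g(t+1)$. These values cannot both vanish, because the tie would be broken the same way twice. So $V$ has a strictly smaller slope than $U$. There are at most $n^2$ entries, which gives the first bound.

For the second bound, note that the sign of an affine function, taken in $\{-,0,+\}$, changes at most twice. Comparing all pairs of arcs gives $R_1\le1+m^2$.

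Now split the starting times into at most $2R_\ell$ intervals on which both $\Gamma_\ell(t)$ and $\Gamma_\ell(t+\ell)$ are constant. On each, an entry of $\Gamma_{2\ell}$ is the best of at most $n$ fixed concatenations, one for each middle state. The whole table is determined by the signs of at most $n^4/2$ affine functions. Hence $R_{2\ell}\le2(1+n^4)R_\ell$.

This argument is also an algorithm. We merge adjacent intervals with equal tables after each doubling, so both bounds apply to the lists we store. Finally, $L<2n^2$. ∎

**Algorithm 1: Exact ED for $\mathcal L_\infty$ Uncertainty**

**Input:** A turbine, and forecasts and tariffs as in Section 2.
**Output:** An optimal schedule, as a list of arcs and of closed walks with durations.

1. Split the epochs into stages, and compute the phases of $\Gamma_L$ in each stage.
2. For each phase $[s,s']$ with $s'\ge s+2L$, declare the steps $s+L,\dots,s'$ a *cruise*.
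3. For each step outside the cruises, build the usual layer of the time-expanded graph.
4. For each cruise, state $u$ and $\pi\le L$, find the canonical closed $\pi$-step walk at $u$ starting at time $s+L$, if one exists. Repeat it throughout the cruise, truncating the last copy. Represent the result by one edge from $(s+L,u)$ to the state reached at time $s'+1$, with its exact cost.
5. Return a shortest path from the initial states to the final states.

**Theorem 2.** *Algorithm 1 solves the ED problem with $\mathcal L_\infty$ uncertainty exactly. For every $T$, it uses at most*

$$K\,(qm)^{O(1)}\,n^{O(\min\{q,\log n\})}$$

*arithmetic operations, on numbers of length polynomial in $|I|$. In particular, the problem is solvable in polynomial time for every fixed $q$.*

*Proof.* Every path considered in step 5 expands to a schedule of the same cost. Conversely, take an optimal schedule and replace its part in each stage by the canonical walk with the same endpoints. By Theorem 1, it has a period $\pi\le L$ on each cruise. A cruise has more than $L$ steps, so its first $\pi$ arcs form a closed walk. This closed walk is canonical, being a factor of a canonical walk. Step 4 therefore creates an edge for this cruise, and the optimal schedule is represented.

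A stage has at most $(2R_L+1)L$ ordinary layers and $R_LnL$ cruise edges. Each closed walk is found by dynamic programming over at most $L$ layers. The cost of its repetition is a sum of at most $L$ arithmetic progressions, each evaluated in closed form. Lemma 1 now gives the operation count. All costs at integer times have a common denominator of polynomial length and magnitude at most $2^{\operatorname{poly}(|I|)}$. ∎

**Remark 1.** Suppose the arc costs in a stage are polynomials of fixed degree $d$, as happens when prices are interpolated as well. A difference of costs then changes sign at most $2d$ times, and root isolation locates the changes. Cruise costs are power sums. The same proof gives time $n^{O(\log n)}\operatorname{poly}(|I|)$.

### 3.3. The Number of Tiers Governs the Exponent

We next show that the exponent in Theorem 2 cannot be improved. The idea is to build a turbine whose optimal behavior reads the digits of the current time.

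Fix $B\ge2$ and $k\ge1$. For an integer $0\le\lambda<B^k$, let $\lambda_1,\dots,\lambda_k$ be its base-$B$ digits, most significant first. Put $h_i=B^{k-i}$ and $y_i=\lfloor\lambda/h_i\rfloor$, so that $y_0=0$ and $y_i=By_{i-1}+\lambda_i$. Define

$$X=2^kB,\quad Z=4XB^k,\quad M_i=4Z^{2(k-i)},\quad A_i=ZM_i,\quad G_i=2h_iBA_i .$$

A *program* is a list of instructions acting on an integer register $x$. The instruction $[i,D]$ chooses a digit $d\in\{0,\dots,B-1\}$, pays

$$A_i\big(h_id^2-d(2\lambda+1-h_i)\big)+Dxd, \tag{3}$$

and replaces $x$ by $x+d$. Let the program $\Pi_0(D)$ and the digit string $\rho_0$ be empty, and set

$$\Pi_i(D)=\Pi_{i-1}(DB-G_i)\ \ [i,D]\ \ \Pi_{i-1}(G_i),\qquad \rho_i=\rho_{i-1}\,\lambda_i\,\rho_{i-1}.$$

Both have length $2^i-1$.

**Lemma 2.** *Let $|D|\le M_i$ and $0\le x\le X-(2^i-1)B$. When $\Pi_i(D)$ is run from $x$, the string $\rho_i$ costs $c+Dxy_i$, where $c$ does not depend on $x$. Every other string costs at least $M_i$ more.*

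*Proof.* The case $i=0$ is trivial. For $i\ge1$ we have

$$|D|B+G_iB^{i-1}\le3B^kZM_i=\frac{3M_{i-1}}{4X}. \tag{4}$$

Thus both subprograms have admissible parameters. Their starting registers are also in range, so the induction hypothesis applies to them.

Suppose the middle instruction is reached with register $\tilde x$. Choosing $d$ and then $\rho_{i-1}$ costs

$$A_i\,g(d)+D\tilde xd+G_i\tilde xy_{i-1}+c',\qquad g(d)=h_id^2-d\,(2\lambda+1-h_i-2h_iBy_{i-1}),$$

where $c'$ depends on neither $d$ nor $\tilde x$. Any other continuation after $d$ costs at least $M_{i-1}$ more.

Write $\lambda=h_i(By_{i-1}+\lambda_i)+r$ with $0\le r<h_i$. For every integer $j\neq0$,

$$g(\lambda_i+j)-g(\lambda_i)=h_ij^2-j(2r+1-h_i)\ge h_ij^2-|j|(h_i-1)\ge1 .$$

A digit $d\ne\lambda_i$ therefore loses at least $A_i-|D|XB\ge M_i$. So, from any $\tilde x$ that can be reached, the ending $\lambda_i\rho_{i-1}$ is best by a margin of $M_i$. Its cost is $c''+S\tilde x$, where $c''$ is independent of $\tilde x$ and

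$$S=D\lambda_i+G_iy_{i-1}.$$

A wrong string in the first subprogram loses at least $M_{i-1}$ there, and changes $\tilde x$ by at most $X$. By (4), its net loss is at least $M_{i-1}-X|S|\ge M_{i-1}/4\ge M_i$.

Finally, along $\rho_i$ the difference $\tilde x-x$ is independent of $x$. The coefficient of $x$ in the total cost is $(DB-G_i)y_{i-1}+S=Dy_i$. ∎

**Theorem 3.** *Assume ETH. There is a $\gamma>0$ such that, for every fixed $q\ge2$, the optimal cost with $q$ tiers cannot be computed in time $O(|I|^{\gamma q})$. If $q$ is unrestricted, it cannot be computed in time $|I|^{o(\log|I|)}$. Both statements hold for known demand and a single epoch.*

*Proof.* Take a 3-CNF formula with $J=O(N^3)$ clauses and, after padding, $N=kb$ variables. Set $B=2^b$. Each $\lambda\in[0,2^N)$ encodes an assignment, with $\lambda_i$ giving the $i$-th block of $b$ variables. Let $c(\lambda)$ be the optimal cost of $\Pi_k(0)$ from register $0$.

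For each clause, make a copy of $\Pi_k(0)$ with the following surcharges. For each $i$, its first instruction of the form $[i,\cdot]$ also charges the number of the clause's literals in block $i$ that the chosen digit makes true. Make one further copy, with a flat surcharge of $1$. By Lemma 2, deviating from $\rho_k$ costs at least $M_k=4$. The cheapest run among all copies therefore costs

$$c(\lambda)+\mathbf 1[\lambda\text{ satisfies the formula}]. \tag{5}$$

We turn these programs into a turbine. Its states record the copy, the next instruction and the register. All copies start from a common hub, with register $0$, and return to it after the last instruction. Each choice of a digit is a transition of $B$ steps. After subdivision, there are $O((J+1)4^kB^3)$ states and arcs.

A round from the hub to itself lasts $\ell=B(2^k-1)$ steps. Let $T=\ell\,2^N$, and let schedules begin and end at the hub. Number the rounds $\lambda=0,\dots,2^N-1$. Each arc has a fixed position $r$ in a round, so in round $\lambda$ it is used at time $t=\lambda\ell+r$.

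The only term of (3) involving $\lambda$ is $-2A_id\lambda$. Give $d$ of the transition's $B$ arcs the cost $-2A_i(t-r)/\ell$, give the others cost zero, and add the remaining constant to the first arc. The arc costs are now affine in $t$, with $k+1$ distinct slopes. The optimal total is the sum of (5) over $\lambda$. Using only the flat copy gives $\sum_\lambda c(\lambda)+2^N$ instead. The difference of these two optima counts the falsifying assignments.

It remains to obtain these costs from a tariff. Adding the same affine function of $t$ to every arc changes all schedule costs by the same known amount. We may thus assume the slopes are $0\le\beta_0<\dots<\beta_k$. Let $\varphi$ be continuous with slope $\beta_j$ on $[jT,(j+1)T]$, with the outer tiers extended to infinity, and let $\psi=0$. Set the power demand to $kT+t$. An arc with cost $a_e+\beta_jt$ receives

$$P_e=(k-j)T,\qquad C_e=a_e-\varphi(jT).$$

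Then $w_e(t)=a_e+\beta_jt$, and $q=k+1$. A further common shift makes all $C_e$ nonnegative. All numbers have $O(kN)$ bits.

For fixed $k$, the instance has length $2^{3N/k}\operatorname{poly}(N)$ and can be written in that time. Let $s$ be the ETH constant and put $\gamma=s/7$. If $\gamma q\ge1$, an $O(|I|^{\gamma q})$ algorithm decides 3-SAT in time $2^{6\gamma N}\operatorname{poly}(N)$, a contradiction. If $\gamma q<1$, it cannot even read all the arc costs.

For unrestricted $q$, take $k=b\approx\sqrt N$. Then $|I|=2^{O(\sqrt N)}$, and $|I|^{o(\log|I|)}=2^{o(N)}$. ∎

### 3.4. Mixed $\mathcal L_1/\mathcal L_\infty$ Uncertainty

The method of [1] for the mixed set imposes a threshold on $\sigma$ and solves a shortest-path problem. It combines directly with Algorithm 1. Below, $\tau=n^{O(\min\{q,\log n\})}\operatorname{poly}(|I|)$ and $\sigma_{\max}=\max_{e,t}\sigma_e(t)$. The accuracy $\varepsilon$ counts as part of the input.

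**Theorem 4.** *The ED problem with mixed uncertainty can be solved exactly in time $T\tau$, and within additive error $\varepsilon$ in time $(1+\sigma_{\max}/\varepsilon)\tau$. If all $w_e(t)\ge0$, it can be solved within a factor $1+\varepsilon$ in time $\tau\operatorname{poly}(1/\varepsilon)$.*

*Proof.* Given $\alpha$, forbid $e$ at time $t$ if $\sigma_e(t)>\alpha$. In an epoch, $\sigma_e$ is the maximum of two functions with $O(q)$ affine pieces. After $O(qm)$ further cuts per epoch, the set of allowed arcs is constant in each stage. Algorithm 1 treats the stages separately, so it minimizes $\sum_t w_{e_t}(t)$ over the allowed schedules in time $\tau$.

Let an optimal schedule have cost $V^\star$ and largest spike cost $\alpha^\star$. If $\alpha\ge\alpha^\star$, that schedule is allowed. By (1), the schedule found then costs at most $V^\star+\alpha-\alpha^\star$.

Trying all $mT$ values $\sigma_e(t)$ gives the exact algorithm. A grid of spacing $\varepsilon$ gives the additive bound. Positive values of $\sigma$ lie between $2^{-\operatorname{poly}(|I|)}$ and $2^{\operatorname{poly}(|I|)}$, and $\alpha^\star\le V^\star$ when $w\ge0$. Hence zero together with a geometric grid gives the last claim. ∎

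The factor $T$ in the exact algorithm cannot be removed.

**Theorem 5.** *There is a fixed two-state turbine for which ED with mixed uncertainty is NP-hard, even with $q=2$, zero confidence radii and constant spike heights. Under SETH, its optimal cost cannot be computed in time $T^{1-\varepsilon}\operatorname{poly}(|I|)$ for any $\varepsilon>0$.*

*Proof.* The states are *low* and *high*, all four arcs are present, and the endpoints are free. An arc entering low produces one unit of heat at cost $0$. An arc entering high produces two units at cost $1$. Let $\varphi=0$ and $\psi(z)=T\max\{z,0\}$, and let the spike heights be $1$. For a forecast $0\le H_0\le1$, the mixed cost in (1) is

$$\#\{\text{high steps}\}+T\max_{t\text{ low}}H_0(t), \tag{6}$$

where an empty maximum is zero.

Take a $\kappa$-CNF formula with $N$ variables and $J=O(N^\kappa)$ clauses. Split the variables into blocks of at most $b=\lceil2\log_2N\rceil$, using $\lceil N/b\rceil$ blocks. Give the blocks distinct primes $p_i\in(2^b,2^{b+1})$, which exist for large $N$ by the prime number theorem. Their product $Y$ is at most $2^{N+o(N)}$.

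An integer $y$ assigns to block $i$ the lowest bits of $y\bmod p_i$. By the Chinese remainder theorem, every assignment arises from some $y\in[0,Y)$. Let $f_j(y)$ be $1$ if $y$ falsifies clause $j$, and $0$ otherwise, and put $F=\sum_jf_j$. The function $f_j$ has a period $Q_j$ that is a product of at most $\kappa$ of the primes. Define

$$\mu_j(y)=1-f_j(y)+f_j(y-1)\in\{0,1,2\}.$$

For each clause $j$ and each $r\in\{1,\dots,Q_j\}$, create $\mu_j(r)$ epochs whose steps carry the labels

$$r,\ r+Q_j,\ \dots,\ r+Y-Q_j .$$

A step with label $y$ has forecast $H_0=y/Y$, so each epoch is a single ramp. There are $\sum_jQ_j=\operatorname{poly}(N)$ epochs, and the instance has polynomial length.

The label $y\in[1,Y]$ occurs $\sum_j\mu_j(y)$ times. By telescoping, the number of labels exceeding $y\in[0,Y]$ is

$$J(Y-y)-F(Y)+F(y).$$

Since $F(Y)=F(0)$, we get $T=JY$.

If the largest label of a low step is $y$, all steps with larger labels are high. (Take $y=0$ if there is no low step.) So (6) is at least

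$$J(Y-y)-F(0)+F(y)+Jy=T-F(0)+F(y).$$

Running low on exactly the labels at most $y$ costs no more than this. The optimum is therefore $T-F(0)+\min_yF(y)$. It equals $T-F(0)$ if and only if the formula is satisfiable.

Taking $\kappa=3$ proves NP-hardness. Since $T\le2^{N+o(N)}$, an algorithm running in time $T^{1-\varepsilon}\operatorname{poly}(|I|)$ would solve $\kappa$-SAT in time $O(2^{(1-\varepsilon/2)N})$ for every $\kappa$, contradicting SETH. ∎

**Remark 2.** For fixed $q$, the decision version is in NP: guess a pair $(e,t)$ with $\sigma_e(t)=\alpha^\star$ and run Algorithm 1. It is thus NP-complete for each $q\ge2$.

In the instances above, all schedule costs are integers and $\sigma_{\max}\le T$. Under SETH, the factor $\sigma_{\max}/\varepsilon$ in Theorem 4 therefore cannot be replaced by a smaller power of it.

### 3.5. Discussion

With $\mathcal L_\infty$ uncertainty, each change of regime lies near a stage boundary or near a time detected by short walks. A spike threshold ties together switching times on all the ramps. Rounding those times to the grid then produces a system of congruences. Both the ramps and the spike are needed for NP-hardness: a piecewise-constant instance has only $mK$ thresholds, each solvable by repeated squaring.

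Algorithm 1 trades dependence on $T$ for a high power of $n$. It skips steps only in stages longer than about $3n^2$, so it does not accelerate the 1501-state, one-day instance of [1]. Its gain is for small state spaces, long ramps and fine time steps.

## 4. Case Studies

Both examples can be checked by hand.

### 4.1. A Turbine with a Cool-Down Period

Consider the four-state turbine of [1, Example 2], which has one active state and three inactive states, with free endpoints. Arcs entering the active state produce one unit of heat at cost $1/2$. All other arcs produce and cost nothing. Let $T\ge400$ be even, let the heat demand be $t/T$, and take $\varphi=0$ and $\psi(z)=\max\{z,0\}$.

Here $L=16$. The costs of two 16-step walks starting at time $t$ differ by

$$\frac1T\sum_{j=0}^{15}\epsilon_j\,(T/2-t-j),\qquad\epsilon_j\in\{-1,0,1\}.$$

Since $|\sum_jj\epsilon_j|\le120$, the table is constant for $t\le T/2-121$ and for $t\ge T/2+121$. Algorithm 1 therefore keeps at most $16+257+15=288$ ordinary layers, whether $T$ is $5760$ or $10^9$. An optimal schedule starts the turbine at time $T/2$ and costs $(3T-2)/8$.

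### 4.2. Five Ramps and One Spike

Apply the ramp construction of Theorem 5 to the two conditions "$y$ is odd" and "$y\equiv2\pmod 3$". Then $Y=6$ and $T=12$, and the ramps have labels

$$(1,3,5),\quad(1,3,5),\quad(2,5),\quad(2,5),\quad(1,4).$$

| Threshold $y$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| High steps | 12 | 9 | 7 | 5 | 4 | 0 |
| Worst-case cost | 12 | 11 | 11 | 11 | 12 | **10** |

The best threshold is $y=5$, the solution of the two congruences.

## 5. Conclusion

We studied the dispatch of a finite-state turbine against a piecewise-affine forecast. With confidence intervals alone, an exact schedule can be computed with a number of operations independent of the time step. The exponent in the number of states is governed by the number of tariff tiers, and is optimal under ETH. Allowing a demand spike makes the problem NP-hard, and under SETH its exact solution needs essentially linear time in the number of steps.

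One question left open is whether the speed and valve structure of real turbines permits windows much shorter than $n^2$ in Theorem 1. This would be a step toward making Algorithm 1 practical for detailed engine models.

## References

[1] M. Sharf, I. Romm, M. Palman, D. Zelazo, B. Cukurel, Economic dispatch of a single micro gas turbine under CHP operation with uncertain demands, arXiv:2103.00185 (2021).

[2] J. F. Rist, M. F. Dias, M. Palman, D. Zelazo, B. Cukurel, Economic dispatch of a single micro-gas turbine under CHP operation, Applied Energy 200 (2017).

[3] J. F. Shapiro, Shortest route methods for finite state space deterministic dynamic programming problems, SIAM J. Appl. Math. 16 (1968).

[4] M. Hartmann, C. Arguelles, Transience bounds for long walks, Math. Oper. Res. 24 (1999).

[5] S. Garoufalidis, The degree of a $q$-holonomic sequence is a quadratic quasi-polynomial, Electron. J. Combin. 18(2) (2011).

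[6] L. Fleischer, M. Skutella, Quickest flows over time, SIAM J. Comput. 36 (2007).

[7] D. Gusfield, Sensitivity analysis for combinatorial optimization, Memo UCB/ERL M80/22, University of California, Berkeley (1980).

[8] P. J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan (1983).

[9] K. Mulmuley, P. Shah, A lower bound for the shortest path problem, J. Comput. Syst. Sci. 63 (2001).

[10] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, FOCS (2019), arXiv:1811.05115.

[11] L. Foschini, J. Hershberger, S. Suri, On the complexity of time-dependent shortest paths, Algorithmica 68 (2014).

[12] R. M. Karp, J. B. Orlin, Parametric shortest path algorithms with an application to cyclic staffing, Discrete Appl. Math. 3 (1981).

[13] M. Morse, G. A. Hedlund, Symbolic dynamics, Amer. J. Math. 60 (1938).

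[14] L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, STOC (1973).

[15] F. Eisenbrand, T. Rothvoß, New hardness results for Diophantine approximation, APPROX (2009).

[16] F. Eisenbrand, T. Rothvoß, EDF-schedulability of synchronous periodic task systems is coNP-hard, SODA (2010).

[17] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. Syst. Sci. 62 (2001).
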